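# The communication cost of near-optimal distributed network design

Claude

*Autonomous unpublished manuscript*

**Abstract**

Distributed primal-dual algorithms achieve ratio 2 for Steiner Forest, and more generally for covering an uncrossable set-family. We ask how many rounds are needed for ratio $1+\varepsilon$. We work in the synchronous model with $O(\log n)$-bit messages, polynomially bounded positive integer costs, and unrestricted local computation, and we assume that the family is known to the nodes. We prove:

(i) For every fixed $\varepsilon\in(0,1]$, covering a *proper* family admits a deterministic $(1+\varepsilon)$-approximation in $O(n^{2-\gamma\varepsilon})$ rounds, where $\gamma>0$ is an absolute constant. This includes Steiner Forest, Point to Point Connection, and $T$-Join.

(ii) For every fixed $0<\varepsilon<1/75$, a $(1+\varepsilon)$-approximation for Steiner Forest needs $\Omega(n^{\max\{7/5,\,2-81\varepsilon\}}/\log n)$ rounds, even with randomization, unit costs, and diameter at most 5.

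(iii) For general uncrossable families, every fixed ratio below $10/9$ needs $\Omega(n^2/\log n)$ rounds.

Thus, for small fixed $\varepsilon$, the round complexity of $(1+\varepsilon)$-approximate Steiner Forest is $n^{2-\Theta(\varepsilon)}$.

## 1 Introduction

### 1.1 Problems considered and results

A distributed algorithm is charged for communication, so NP-hardness does not limit its approximation ratio. Indeed, in $O(n^2)$ rounds one node can collect the whole instance and solve it exactly. Nutov and Sadeh [17] showed that for many network design problems ratio 2 is attainable while announcing only $O(n)$ edges to the network. We study what lies between these two algorithms: *how much communication does a nearly optimal network require?*

We use the synchronous model known as CONGEST. The input graph $G=(V,E)$ is simple and connected, has $n$ nodes and diameter $D$, and is also the communication network. In one round, $O(\log n)$ bits may cross each edge in each direction. Edge costs $c(e)$ are positive integers bounded by a polynomial in $n$. A node initially knows its $O(\log n)$-bit ID and its incident edges with their costs, and must learn which of these edges are in the solution. Local computation is unrestricted; ours takes exponential time. Randomized algorithms must succeed with probability at least $2/3$.

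To *publish* information is to make it known to all nodes. We use the following standard fact, see [17].

**Proposition 1.1** *Any $N$ messages, located at arbitrary nodes, can be published in $O(N+n)$ rounds.*

**Definition 1.1** *Let $\mathcal F\subseteq 2^V$. A set that is not in $\mathcal F$ is called* neutral.

- *An edge set $I$ is a* cover *of $\mathcal F$ if every member of $\mathcal F$ contains exactly one end of some edge of $I$. The inclusion minimal members for which this fails are the $\mathcal F_I$-*cores.
- *$\mathcal F$ is* uncrossable *if $X,Y\in\mathcal F$ implies $X\cap Y,X\cup Y\in\mathcal F$ or $X-Y,Y-X\in\mathcal F$.*
- *$\mathcal F$ is* proper *if $V$ is neutral and the neutral sets are closed under complements and disjoint unions.*

**Set-Family Edge-Cover**
*Instance:* A graph $G=(V,E)$ with costs $c$, and a family $\mathcal F\subseteq 2^V$.
*Objective:* Find a cover $I\subseteq E$ of $\mathcal F$ of minimum cost, denoted $\mathsf{opt}$.

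Proper families were introduced in [9], and they are uncrossable. We access $\mathcal F$ as in [17].

**Assumption 1:** After $O(n)$ messages have been published, every node can compute the $\mathcal F_I$-cores of any given $I\subseteq E$ without communication.

**Theorem 1.2** *There is an absolute constant $\gamma>0$ such that for every fixed $\varepsilon\in(0,1]$, under Assumption 1,* Set-Family Edge-Cover *with proper $\mathcal F$ admits a deterministic $(1+\varepsilon)$-approximation algorithm that uses $O(n^{2-\gamma\varepsilon})$ rounds.*

The three basic examples of [17] all have proper families, see [9].

**Steiner Forest.** Connect each of the given disjoint groups $R_1,\dots,R_p\subseteq V$. The family consists of the sets that split some group.

**Point to Point Connection.** Given disjoint $P,Q\subseteq V$ of equal size, make every component contain equally many nodes of $P$ and of $Q$. The family is $\{S:|S\cap P|\ne|S\cap Q|\}$.

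**$T$-Join.** Given $T\subseteq V$ of even size, find an edge set whose set of odd degree nodes is $T$. The family is $\{S:|S\cap T|\text{ is odd}\}$, and its minimal covers are $T$-joins.

In each case, Assumption 1 holds once every node publishes which input set contains it.

**Corollary 1.3** *For every fixed $\varepsilon\in(0,1]$,* Steiner Forest, Point to Point Connection, *and $T$-*Join *admit deterministic $(1+\varepsilon)$-approximation algorithms that use $O(n^{2-\gamma\varepsilon})$ rounds.*

For Steiner Forest, the dependence of the exponent on $\varepsilon$ is optimal up to the value of $\gamma$.

**Theorem 1.4** *Fix an integer $m\ge5$ with $m\equiv1\pmod 4$. Any randomized algorithm for* Steiner Forest *with ratio less than $1+\frac1{15m}$ needs $\Omega(n^{2-3/m}/\log n)$ rounds. This holds even for unit costs, $D\le5$, and groups known to all nodes in advance.*

The case $m=5$ shows that any ratio below $76/75$ needs $\Omega(n^{7/5}/\log n)$ rounds. Given $\varepsilon<1/75$, take the largest admissible $m$ with $\varepsilon<\frac1{15m}$. Then $\varepsilon\ge\frac1{15(m+4)}\ge\frac1{27m}$, so ratio $1+\varepsilon$ needs $\Omega(n^{2-81\varepsilon}/\log n)$ rounds.

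Theorem 1.2 does not extend to all the families treated in [17]. For these, collecting the graph is nearly optimal already for a fixed ratio.

**Theorem 1.5** *For every fixed $\delta\in(0,1/9)$, any randomized $(10/9-\delta)$-approximation algorithm for* Set-Family Edge-Cover *with uncrossable $\mathcal F$ needs $\Omega(n^2/\log n)$ rounds. This holds even under Assumption 1, with unit costs and $D\le3$.*

We do not determine the best ratio for Steiner Forest in a nearly linear number of rounds. Theorems 1.2, 1.4, and 1.5 are proved in Sections 2, 3, and 4. Table 1 compares them with earlier results.

| Problem | Ratio | Rounds |
|---|---|---|
| Uncrossable families [17] | $2$ | $O(nD)$ |
| Uncrossable families | $10/9-\delta$ | $\Omega(n^2/\log n)$ |
| Proper families | $1+\varepsilon$ | $O(n^{2-\gamma\varepsilon})$ |
| Steiner Forest [7] | $2+\varepsilon$ | $\tilde O(\sqrt n+D+p)$ |
| Steiner Forest [14] | any finite | $\Omega(p/\log n)$ |
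| Steiner Forest [2] | exact | $\Omega(n^2/\log^2n)$ |
| Steiner Forest | $1+\varepsilon$, $\ \varepsilon<1/75$ | $n^{2-\Theta(\varepsilon)}$ |

Table 1: Rows without a reference are new. Here $\varepsilon$ and $\delta$ are fixed, and $\tilde O$ hides polylogarithmic factors.

### 1.2 Related work

Lenzen and Patt-Shamir [14] gave distributed $(2+\varepsilon)$-approximation algorithms for Steiner Forest. Coupette, Montaseri, and Lenzen [7] accelerated them and treated general proper families. Centralized polynomial time ratios slightly below 2 were obtained in [1, 11]. We know of no earlier distributed Steiner Forest algorithm with a constant ratio below 2 and $O(n^{2-\Omega(1)})$ rounds.

Bachrach et al. [2] proved a nearly quadratic lower bound for *exact* Steiner Tree. To our knowledge, all previous lower bounds for approximating Steiner Forest within a constant factor are at most linear in $n$. The use of error-correcting codes to create a gap, as in Section 3, appears in [2] for Independent Set.

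Censor-Hillel [5] recently gave a $(1+\varepsilon)$-approximation for Vertex Cover in $O(n\log n/\varepsilon)$ rounds, although the exact problem needs nearly quadratically many. Theorem 1.4 rules out such a result for Steiner Forest. Like [5], we gather well connected parts of the graph at leaders and solve them exactly. Here these local solutions do not suffice, since joining them can be expensive.

Separate treatment of dense and sparse regions is familiar from approximation schemes in doubling metrics [3, 6]; our metrics are arbitrary. Keeping optimal Steiner trees of small terminal sets, on the basis of [4], is the idea of the approximate kernel in [15]. The ball growing process in Section 2.5 is due to Jerrard [12] and Sandier [19].

## 2 Proof of Theorem 1.2

Let $\varepsilon=1/h$ for an integer $h\ge2$. We obtain ratio $1+O(\varepsilon)$ in $O(n^{2-\varepsilon/12})$ rounds, and the theorem follows by rescaling $\varepsilon$. Constants in cost bounds are absolute. In bounds on rounds and cardinalities, constants and powers of $\log n$ may depend on $\varepsilon$. Ties are broken by IDs, so computations on published data give the same result at all nodes.

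Let $T=\{v:\{v\}\in\mathcal F\}$ be the set of *terminals*. The following facts are immediate from the definition of a proper family.

- If $X\subseteq Y$ and $X$ is neutral, then $Y$ is neutral if and only if $Y-X$ is. In particular, $Y$ is neutral if and only if $Y\cap T$ is.
- The $\mathcal F_I$-cores are the non-neutral components of $(V,I)$. Thus $I$ is a cover if and only if all its components are neutral.

We may assume that $T\neq\emptyset$ and $n\ge 3$. The algorithm is as follows.

1. Round the costs and publish a 3-spanner $H$ (Section 2.1).
2. Publish a small set $Z$ of portals, and a cheapest edge set $J^*$ in which every component is neutral or contains a portal (Section 2.2).
3. Publish optimal Steiner trees for a catalogue of small terminal sets (Section 2.3).
4. Output a cheapest cover among the edges of $H$, $J^*$, and these trees.

We call the edges available in Step 4 *public*. Sections 2.4 and 2.5 show that they contain a nearly optimal cover.

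Let $\mathrm{st}(X)$ be the minimum cost of a tree in $G$ containing $X$. In the analysis we also view $G$ as a continuous metric space $\hat G$, in which each edge $e$ is a segment of length $c(e)$. An edge set is identified with the union of its segments and $V$, and $c(\cdot)$ denotes total length.

### 2.1 Preprocessing

A *3-spanner* is a spanning subgraph whose distances are at most 3 times those of $G$. Grossman and Parter [10] construct a 3-spanner with $O(n^{3/2})$ edges of any weighted graph, deterministically and in polylogarithmically many rounds.

Publish such a spanner, and let $C_0$ be the cost of a cheapest cover in it. Then $\mathsf{opt}\le C_0\le3\,\mathsf{opt}$. Replace each cost $c(e)$ by $\lceil c(e)n/(\varepsilon C_0)\rceil$. An optimal cover has fewer than $n$ edges, so this loses a factor of at most $1+3\varepsilon$ in the ratio. From now on we use the new costs, which are positive integers and satisfy
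$$\mathsf{opt}\le 2n/\varepsilon .$$

Publish a 3-spanner $H$ for the new costs. Let $d$ denote distance **in $H$**, and let $B(x,\rho)=\{y\in T:d(x,y)\le\rho\}$. Every node computes a cheapest cover $J\subseteq H$. The nonempty terminal sets of the components of $J$ are called *blocks*. Blocks are neutral, so each has at least two terminals.

Order each block cyclically by a traversal of its tree. Let the *mass* $\mu(t)$ of a terminal $t$ be its $d$-distance to its successor. A block $Q$ can be connected in $H$ at cost at most $\mu(Q)$, and
$$\mu(T)\le2c(J)\le6\,\mathsf{opt}.$$

**Claim 2.1** *If $t\in T$ and $\mu(B(t,\rho))\le\rho$, then the block of $t$ is contained in $B(t,\rho)$.*

**Proof:** Otherwise, follow the cyclic order from $t$ to the first terminal $y\notin B(t,\rho)$. The terminals visited before $y$ lie in $B(t,\rho)$ and have total mass at least $d(t,y)>\rho$. □

### 2.2 Portals

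Let $\lambda=\lfloor n^{\varepsilon/12}\rfloor$, so $2\lambda^3<n$. For $Z\subseteq V$, a *$Z$-cover* is an edge set in which every component is neutral or meets $Z$. Nodes of $Z$ are called *portals*.

**Lemma 2.2** *In $O(n^2/\lambda)$ rounds one can publish a set $Z$ with $|Z|\le2\lambda^2$ and a minimum cost $Z$-cover $J^*\subseteq E$. In particular, $c(J^*)\le\mathsf{opt}$.*

**Proof:** Call a node *big* if its degree exceeds $n/\lambda$. Publish the list of big nodes and all edges incident to the other nodes.

Next compute and publish a sparse certificate $E_0$, as in [16]. It is the union of $\lambda$ forests, each a maximal forest among the edges not used by the previous ones. This takes $O(\lambda n)$ rounds. For every cut of $G$, the set $E_0$ contains all its edges or at least $\lambda$ of them. Hence all nodes know every cut of $G$ with fewer than $\lambda$ edges.

Partition the big nodes into classes, where two nodes are in the same class if no such cut separates them. Choose a leader in each class. Two leaders have fewer than $\lambda$ common neighbors. If there were $2\lambda$ leaders, the union of their neighborhoods would have more than $2n-\binom{2\lambda}2\lambda>n$ nodes. So there are fewer than $2\lambda$ leaders.

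While some two leaders are not separated by a chosen cut, choose a cut with fewer than $\lambda$ edges that separates them. Each choice refines the partition of the leaders, so fewer than $2\lambda$ cuts are chosen. Put one end of every edge of these cuts into $Z$. Then $|Z|\le2\lambda^2$. No chosen cut splits a class or a component of $G-Z$, so the big nodes of any component of $G-Z$ belong to one class.

Every big node now sends its incident edges to its leader. It uses $\lambda$ edge-disjoint paths in $E_0$, with $\lceil n/\lambda\rceil$ packets on each. Each edge carries $O(n^2/\lambda)$ packets in total, and each path has fewer than $n$ edges. By [13], packets on simple paths can be scheduled in $O(\text{congestion}+\text{maximum path length})$ rounds. The paths are known to all, so every node computes the same schedule, of length $O(n^2/\lambda)$.

Consider a component $U$ of $G-Z$. If $U$ has a big node, then its leader now knows all edges incident to $U$. Otherwise all nodes know them. One such node computes a cheapest set of edges incident to $U$ for which every component contained in $U$ is neutral. These problems use disjoint sets of edges, and an edge set is a $Z$-cover exactly when it satisfies all of them. The union $J^*$ of the solutions is therefore a minimum cost $Z$-cover. It is a forest, so it can be published in $O(n)$ rounds. Finally, every cover is a $Z$-cover. □

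### 2.3 The catalogue

A *scale* is a power of two $r$ with $1\le r\le8n/\varepsilon$. Let $L=O(\log n)$ be the number of scales, and put
$$k=2^h,\quad \rho_r=\frac{\varepsilon r}k,\quad \eta=\frac\varepsilon{24L},\quad \Lambda=\frac k{\varepsilon\eta},\quad b=\Big\lceil\frac{\Lambda L\ln n}\varepsilon\Big\rceil,\quad K=\frac{\lambda^2e^h}\varepsilon .$$
Note that $\eta\rho_r=r/\Lambda$, and that $\Lambda$ and $b$ are polylogarithmic in $n$. For each scale $r$, every node computes the following objects locally.

**Nets.** A terminal $t$ is *$r$-heavy* if $\mu(B(t,\rho_r))\ge\eta\rho_r$. Let $N_r$ be a maximal set of $r$-heavy terminals with pairwise $d$-distances greater than $2\rho_r$. The balls $B(x,\rho_r)$, $x\in N_r$, are disjoint, so
$$|N_r|\le6\Lambda\,\mathsf{opt}/r=\tilde O(n/r). \tag{1}$$
A point $x\in N_r$ is *dense* if $\mu(B(x,7r))>7Kr$. If $x$ is not dense, the same disjointness gives
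$$|N_r\cap B(x,6r)|\le7K\Lambda. \tag{2}$$

**Hubs.** If $0<|N_r|<b$, choose one point of $N_r$ as a *hub*. If $|N_r|\ge b$, choose hubs in $N_r$ so that for each $x\in N_r$, one of the $b$ net points nearest to $x$ is a hub. The greedy hitting set algorithm needs at most $1+|N_r|\ln n/b$ hubs.

Let $g(x)$ be the $d$-distance from $x\in N_r$ to its nearest hub, and let
$$\Gamma(x)=\{x\}\cup\{y\in N_r:d(x,y)<g(x)\}.$$
Then $|\Gamma(x)|\le b$.

Take a maximal forest on the hubs, using only pairs at $d$-distance at most $18r$, and realize its edges by shortest paths in $H$. We call this the *hub network* of scale $r$. It connects any two hubs at distance at most $18r$. By (1), the hub networks of all scales together cost at most
$$\sum_r18r\cdot\frac{|N_r|\ln n}b\le108\,\varepsilon\,\mathsf{opt}. \tag{3}$$

**Catalogue.** A subset of $N_r$ is *scattered* if $d(x,y)\ge\max\{g(x),g(y)\}$ for all distinct $x,y$ in it. Let $\pi(Y)$ be the largest size of a scattered subset of $Y$. The function $\pi$ is monotone and subadditive. The catalogue $\mathcal C_r$ consists of all nonempty $Y\subseteq N_r$ that contain no dense point, have $d$-diameter at most $6r$, and satisfy $|Y|\le k$ and $\pi(Y)\le3h$.

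The condition on $\pi$ makes the exponent in Theorem 1.2 linear in $\varepsilon$. It ensures that only $3h$ of the $2^h$ points of $Y$ are expensive to specify.

**Lemma 2.3** $|\mathcal C_r|=\tilde O(n^{3/2}/r)$.

**Proof:** Given $Y\in\mathcal C_r$, repeatedly select a remaining point $a$ with the largest $g(a)$, and remove $\Gamma(a)$ from $Y$. The selected points are scattered, so there are at most $3h$ of them. The first can be chosen in at most $|N_r|$ ways and, by (2), each of the others in at most $7K\Lambda$ ways. The set $Y$ lies in the union of their sets $\Gamma(a)$, which has at most $3hb$ points. Thus
$$|\mathcal C_r|\le|N_r|\,(7K\Lambda)^{3h}(3hb)^k .$$
Now use (1) and $K^{3h}=O(\lambda^{6h})=O(\sqrt n)$. □

**Lemma 2.4** *In $\tilde O(n^{3/2})$ rounds one can publish an optimal Steiner tree of $Y$, for all scales $r$ and all $Y\in\mathcal C_r$ with $\mathrm{st}(Y)\le2r$.*

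**Proof:** Process the sets one after another, using the Dreyfus–Wagner recurrence [8]. For $\emptyset\ne X\subseteq Y$ let $f(X,v)=\mathrm{st}(X\cup\{v\})$. This is a distance in $G$ if $|X|=1$, and otherwise
$$f(X,v)=\min_{u\in V}\Big(\mathrm{dist}_G(v,u)+\min_{\emptyset\ne X'\subsetneq X}\big(f(X',u)+f(X-X',u)\big)\Big).$$
Node $v$ stores the values $f(X,v)$ that are at most $2r$. The subsets are handled in order of increasing size. The inner minimum is computed locally at $u$. The outer one takes $2r$ rounds of Bellman–Ford, since every edge costs at least 1.

If $\mathrm{st}(Y)\le2r$, trace the minimizers back from one point of $Y$, handling the subsets in reverse order. This takes $O(r)$ rounds per subset and marks an optimal tree, which has at most $2r$ edges.

Thus each $Y$ accounts for $O(2^kr)$ rounds and at most $2r$ marked edges. Publish all marked edges at the end, and apply Lemma 2.3. □

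The algorithm therefore uses $O(n^2/\lambda)+\tilde O(n^{3/2})=O(n^{2-\varepsilon/12})$ rounds. It remains to bound its ratio.

### 2.4 Sparse regions

We use the following theorem of Borchers and Du [4]. *For every $W\subseteq V$ with $|W|\ge2$ there are sets $X_1,\dots,X_q\subseteq W$, each of size between 2 and $2^h$, that form a connected hypergraph on $W$ and satisfy $\sum_i\mathrm{st}(X_i)\le(1+1/h)\,\mathrm{st}(W)$.*

**Lemma 2.5** *There are a set $\mathcal D$ of blocks of total mass at most $\varepsilon\,\mathsf{opt}$, and a collection $\mathcal X$ of sets of at most $k$ terminals each, such that:*

(a) *Any edge set that connects each member of $\mathcal D\cup\mathcal X$ is a cover.*

(b) $\sum_{X\in\mathcal X}\mathrm{st}(X)\le(1+\varepsilon)^2\mathsf{opt}$.

(c) *Each $X\in\mathcal X$ has a scale $r$ with $r/2<\mathrm{st}(X)\le r$, and all terminals of $X$ are $r$-heavy.*

**Proof:** Start with an optimal cover $I$ and with $\mathcal D=\emptyset$. A terminal is *live* if its block is not in $\mathcal D$. Repeat the following step while possible.

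> Choose a live terminal $t$ and a scale $r$ such that $t$ is not $r$-heavy and the component of $t$ in $I$ costs at least $\rho_r$. Add to $\mathcal D$ every block that meets $B(t,\rho_r/2)$. Connect each newly added block $Q$ in $I$, at cost at most $\mu(Q)$.

The process ends, since $t$ is no longer live after the step. Every $y\in B(t,\rho_r/2)$ satisfies $B(y,\rho_r/2)\subseteq B(t,\rho_r)$, and hence $\mu(B(y,\rho_r/2))<\eta\rho_r\le\rho_r/2$. By Claim 2.1 the added blocks lie in $B(t,\rho_r)$. So one step adds mass less than $\eta\rho_r$.

Let $I^*$ be the final edge set. Terminals chosen in two steps of the same scale $r$ are at $d$-distance more than $\rho_r/2$, and thus at distance more than $\rho_r/6$ in $G$. The balls of radius $\rho_r/12$ around them in $\hat G$ are therefore disjoint. Each contains length at least $\rho_r/12$ of $I^*$, because the component of its center either leaves the ball, or lies inside it and costs at least $\rho_r$. Hence there are at most $12c(I^*)/\rho_r$ steps of scale $r$, and
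$$\mu(\mathcal D)\le12\eta L\,c(I^*)\le\tfrac\varepsilon2\big(\mathsf{opt}+\mu(\mathcal D)\big).$$
This gives $\mu(\mathcal D)\le\varepsilon\,\mathsf{opt}$ and $c(I^*)\le(1+\varepsilon)\mathsf{opt}$.

Each component of $I^*$ is neutral, and its non-live terminals form a union of blocks. So its set $W$ of live terminals is neutral; in particular $|W|\neq1$. Apply the Borchers–Du theorem to each nonempty $W$, and let $\mathcal X$ consist of all the resulting sets. This gives (b). The sets $W$ and the blocks of $\mathcal D$ partition $T$ into neutral sets, which gives (a).

For (c), the scale $r$ exists since $1\le\mathrm{st}(X)\le c(I^*)\le4n/\varepsilon$. The component of $I^*$ containing $X$ costs at least $\mathrm{st}(X)>r/2\ge\rho_r$. As no further step is possible, all terminals of $X$ are $r$-heavy. □

A *dense ball* is a closed ball in $\hat G$ of radius $7r$ centered at a dense point of $N_r$, for some scale $r$.

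**Lemma 2.6** *There is a cover $A$ of cost $(1+O(\varepsilon))\mathsf{opt}$ in which every edge is public or lies entirely in a dense ball.*

**Proof:** Include all hub networks in $A$, and connect the blocks of $\mathcal D$ in $H$. By (3) this costs $O(\varepsilon)\mathsf{opt}$. By Lemma 2.5, it suffices to connect each $X\in\mathcal X$ by permitted edges at additional cost $(1+O(\varepsilon))\mathrm{st}(X)$.

Let $r$ be the scale of $X$. Map each terminal of $X$ to a nearest point of $N_r$, and let $X'$ be the image. By the maximality of $N_r$, each terminal moves by at most $2\rho_r$. If $X'$ contains a dense point, use an optimal Steiner tree of $X$. It lies within distance $2\rho_r+r\le7r$ of that point.

Otherwise, join each terminal to its image in $H$, at total cost at most $2k\rho_r=2\varepsilon r$. It remains to connect $X'$. We have
$$\mathrm{st}(X')\le\mathrm{st}(X)+2\varepsilon r\le2r,$$
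so $X'$ has $d$-diameter at most $6r$. If $\pi(X')\le3h$, then $X'\in\mathcal C_r$, and we use its public optimal tree.

Suppose that $\pi(X')>3h$. Root an optimal Steiner tree of $X'$. By duplicating nodes and inserting edges of cost zero, we may assume that every node has at most two children and that the points of $X'$ are leaves.

While the points in the remaining tree have $\pi\ge h$, choose a lowest node whose remaining subtree has $\pi\ge h$. Cut off this subtree together with the edge above it, if there is one. The node is not a leaf, since $h\ge2$. By subadditivity the piece has $\pi\le2h-2$. At the end, join the remainder, which has $\pi<h$, to the last piece.

We obtain edge-disjoint trees $C_i$ and a partition of $X'$ into sets $Y_i$, where $C_i$ contains $Y_i$ and $h\le\pi(Y_i)\le3h$. Thus $Y_i\in\mathcal C_r$ and $\mathrm{st}(Y_i)\le c(C_i)\le2r$. Add the public optimal tree of each $Y_i$ to $A$.

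List $h$ scattered points $y_1,\dots,y_h$ of $Y_i$ in the order of a traversal of $C_i$, and put $y_{h+1}=y_1$. Then
$$\sum_{j=1}^hg(y_j)\le\sum_{j=1}^hd(y_j,y_{j+1})\le3\cdot2c(C_i).$$
So some point of $Y_i$ is within $d$-distance $6\varepsilon c(C_i)\le6r$ of a hub. Join it to that hub in $H$. The hubs used for the different $Y_i$ are at pairwise distance at most $18r$, so the hub network connects them.

Now $X$ is connected. Since $r<2\,\mathrm{st}(X)$, the additional cost is at most
$$2\varepsilon r+(1+6\varepsilon)\,\mathrm{st}(X')\le(1+O(\varepsilon))\,\mathrm{st}(X).\qquad\square$$

### 2.5 Dense regions

We enclose the dense balls in disjoint larger balls, and replace $A$ by $J^*$ inside these. For a closed ball $O$ of $\hat G$ with a specified center and radius $a_O$, let $\partial O$ be the set of points at distance exactly $a_O$ from the center.

**Lemma 2.7** *There is a finite family $\mathcal O$ of pairwise disjoint closed balls in $\hat G$ whose union contains all dense balls, such that no $\partial O$ contains a node, and*
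$$\sum_{O\in\mathcal O}a_O\Big(|(A\cup J^*)\cap\partial O|+|Z\cap O|\Big)=O(\varepsilon)\,\mathsf{opt}.$$

**Proof:** Distances in $G$ do not exceed those in $H$. Hence the terminals in a dense ball have mass more than $K$ times its radius. Greedily select disjoint dense balls in order of decreasing radius, and triple their radii. The resulting balls cover all dense balls, and their radii sum to at most $3\mu(T)/K\le18\,\mathsf{opt}/K$.

Suppose two balls with centers $x,x'$ and radii $a,a'$ intersect. A shortest $xx'$-path has a point within distance $a'$ of $x$ and within distance $a$ of $x'$. The ball of radius $a+a'$ around this point contains both balls. *Merging* means replacing the two balls by this one.

Run the following process during the time interval $[0,h]$. Whenever two balls intersect, merge them. Between merges, let each radius grow according to $da/ds=a$, where $s$ is time. There are finitely many merges, the union of the balls only grows, and the sum of the radii stays at most $18e^h\mathsf{opt}/K$. So at all times
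$$\sum_Oa_O|Z\cap O|\le2\lambda^2\cdot18e^h\,\mathsf{opt}/K=36\,\varepsilon\,\mathsf{opt}.$$

Between consecutive merges the balls are disjoint, and each sweeps an open annulus of points not covered earlier. So all these annuli are pairwise disjoint. Along any edge, the distance from a fixed center is piecewise linear with slopes $\pm1$. The length of $A\cup J^*$ in an annulus thus equals the integral of $|(A\cup J^*)\cap\partial O|$ over the radius. Since $da=a\,ds$,
$$\int_0^h\sum_Oa_O\,|(A\cup J^*)\cap\partial O|\;ds\le c(A\cup J^*)=O(\mathsf{opt}).$$
Exclude the finitely many times at which a merge occurs or some $\partial O$ contains a node. At some remaining time the integrand is $O(\mathsf{opt})/h$. Take the balls at that time. □

Let $\Omega$ be the union of the balls in $\mathcal O$. Join the center of each $O\in\mathcal O$ by shortest paths to all points of $(A\cup J^*)\cap\partial O$ and to all portals in $O$. These paths stay in $O$. Let $M$ be the union of all these paths, so $c(M)=O(\varepsilon)\mathsf{opt}$. For $P,Q\in\{A,J^*\}$ define
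$$[P,Q]=(P-\Omega)\cup(Q\cap\Omega)\cup M\subseteq\hat G .$$
A component of such a set is called neutral if its set of nodes is neutral.

**Lemma 2.8** *Every component of $[A,J^*]$ is neutral. Every component of $[J^*,A]$ is neutral or contains a portal.*

**Proof:** Consider $[P,Q]$. For $O\in\mathcal O$, call a component of $Q\cap O$ *inner* if it misses $M$. An inner component misses $\partial O$ and $Z$. It is therefore an entire component of $Q$ without portals, and so it is neutral for either choice of $Q$. It is also a component of $[P,Q]$.

All other nodes of $O$, and all points where $P$ enters $O$, are connected in $[P,Q]$ to the center of $O$. Hence the node set of any other component of $[P,Q]$ is obtained from that of a component of $P\cup\Omega$ by deleting inner components. This deletion affects neither neutrality nor the presence of a portal.

Finally, the node set of a component of $P\cup\Omega$ is a union of components of $(V,P)$. If $P=A$, it is neutral. If $P=J^*$, it is neutral or contains a portal. □

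Discarding partially used edges from a subset of $\hat G$ does not change which nodes are connected. So the whole edges of $[J^*,A]$ form a $Z$-cover. The optimality of $J^*$ gives $c(J^*)\le c([J^*,A])$, and thus
$$c(J^*\cap\Omega)\le c(A\cap\Omega)+c(M).$$
Likewise, the whole edges of $[A,J^*]$ form a cover. Its cost is at most
$$c(A-\Omega)+c(J^*\cap\Omega)+c(M)\le c(A)+2c(M).$$

All edges of $J^*$ are public, and the non-public edges of $A$ lie in $\Omega$. So every non-public edge of this cover lies in $M$. Replacing these edges by shortest paths in $H$ adds at most $2c(M)$. We obtain a cover by public edges of cost at most $c(A)+4c(M)=(1+O(\varepsilon))\mathsf{opt}$.

This completes the proof of Theorem 1.2.

## 3 Proof of Theorem 1.4

We reduce from the following problem.

**Set Disjointness:** Alice holds a subset $x$ and Bob holds a subset $y$ of an $N$-element set. Decide whether $x\cap y=\emptyset$.

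Any protocol with error probability at most $1/3$ exchanges $\Omega(N)$ bits, even with shared randomness and under the promise $|x\cap y|\le1$ [18].

Write $m=4\ell+1$ and, in this section, $k=5\ell$. Let $t\ge k$ be a prime, and let $\mathcal P$ be the set of the $t^m$ polynomials over $\mathbb F_t$ of degree at most $4\ell$. Two distinct members of $\mathcal P$ agree on at most $4k/5$ of the points $0,\dots,k-1$. Let $\mathcal P_0=\{a\in\mathcal P:a(0)=0\}$. Given $x,y\subseteq\mathcal P_0\times\mathcal P_0$, we build a graph with unit costs. Below, $i\in\{0,\dots,k-1\}$, $j\in\mathbb F_t$, and $a\in\mathcal P$.

- Alice has terminals $p_{ij},q_{ij},z_j$ and non-terminals $u_a,v_a,w$. Bob has a primed copy of each.
- Alice has the edges $u_ap_{i,a(i)}$, $\ v_aq_{i,a(i)}$, $\ wu_a$, and $wv_a$. Bob has their primed copies.
- Alice has the edges $u_az_{a(0)}$, while Bob has the edges $v'_az'_{a(0)}$.
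- The edges between the players are $ww'$ and all $z_jz'_j$.
- For each $(a,b)\in x$ and each $j$, Alice has the edge $u_{a+j}v_{b+j}$. For each $(a,b)\in y$ and each $j$, Bob has the edge $u'_{a+j}v'_{b+j}$.

The groups are the *$p$-groups* $\{p_{ij},p'_{ij}\}$ and the *$q$-groups* $\{q_{ij},q'_{ij}\}$, with $z_j$ and $z'_j$ added to the group of $p_{0j}$. The graph has $\Theta(t^m)$ nodes, diameter at most 5, and $\tau=(4k+2)t$ terminals.

Consider a feasible forest in which every tree contains a terminal. If $\sigma(C)$ denotes the number of non-terminals in a tree $C$, then the cost of the forest is
$$\tau+\sum_C(\sigma(C)-1). \tag{4}$$

**Lemma 3.1** *If $x\cap y\ne\emptyset$, then $\mathsf{opt}\le\tau+3t=5mt$.*

**Proof:** Let $(a,b)\in x\cap y$. For each $j$ take the path
$$v_{b+j},\ u_{a+j},\ z_j,\ z'_j,\ v'_{b+j},\ u'_{a+j},$$
and attach to each of its four non-terminals its $k$ neighbors of type $p,q,p'$, or $q'$. These $t$ trees are disjoint, and each group lies in one of them. Apply (4). □

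**Lemma 3.2** *If $x\cap y=\emptyset$, then $\mathsf{opt}\ge\tau+10t/3=5mt+t/3$.*

**Proof:** Consider a tree of an optimal forest, with $\alpha$ $p$-groups, $\beta$ $q$-groups, and $\sigma$ non-terminals. Give it weight $W=2(\alpha+\beta)/k>0$. The weights of all trees sum to $4t$. By (4), it suffices to prove that $\sigma-1\ge5W/6$.

A terminal $p_{ij}$ has only $u$-nodes as neighbors, and each $u$-node is adjacent to $k$ such terminals. So the tree has at least $\lceil\alpha/k\rceil$ $u$-nodes. In the same way, it has at least $\lceil\alpha/k\rceil$ $u'$-nodes, $\lceil\beta/k\rceil$ $v$-nodes, and $\lceil\beta/k\rceil$ $v'$-nodes. Thus
$$\sigma\ge\sigma_0:=2\lceil\alpha/k\rceil+2\lceil\beta/k\rceil\ge W.$$
If $\sigma>\sigma_0$, then $\sigma-1\ge W$. If $\sigma\ge6$, then $\sigma-1\ge5\sigma/6\ge5W/6$.

In the remaining case $\sigma=\sigma_0\le4$. Then the four lower bounds are attained, and the tree avoids $w$ and $w'$. The tree connects some $p_{ij}$ or $q_{ij}$ to its primed copy. This path crosses between the players on an edge joining two $z$-nodes, so it contains a $u$-node and a $v'$-node. Hence $\alpha,\beta\ge1$, and the non-terminals of the tree are exactly four nodes $u_a,v_b,u'_{a'},v'_{b'}$.

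The $q$-terminals of the tree are leaves attached to $v_b$. So $v_b$ can reach the rest of the tree only by the edge $u_av_b$. Similarly, $u'_{a'}v'_{b'}$ is an edge. If $(a,b)=(a',b')$, then $(a-a(0),\,b-a(0))\in x\cap y$, a contradiction.

Now $a$ and $a'$ agree on at least $\alpha$ of the $k$ points, and $b$ and $b'$ agree on at least $\beta$ of them. One of these pairs consists of distinct polynomials, so $\alpha+\beta\le9k/5$. Thus $W\le18/5$ and $\sigma-1=3\ge5W/6$. □

The two bounds on $\mathsf{opt}$ differ by a factor of $1+\frac1{15m}$. Given an algorithm with a smaller ratio, Alice and Bob simulate it and exchange the numbers of output edges on their sides. This solves Set Disjointness with $N=t^{2m-2}$. Only $t+1$ edges join the players, so one round costs $O(t\log n)$ bits. The number of rounds is therefore
$$\Omega(t^{2m-3}/\log n)=\Omega(n^{2-3/m}/\log n).$$
To obtain every large $n$, choose $t$ by Bertrand's postulate and attach extra non-terminal leaves to $w$.

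This completes the proof of Theorem 1.4.

## 4 Proof of Theorem 1.5

Call the elements of $[t]\times[t]$ *cells*. Given sets of cells $x$ and $y$, build the following graph with unit costs, where $i,j\in[t]$.

- Alice has nodes $p_i,q_j,z_j$, and a node $w$ adjacent to all of them. She has all edges $p_iz_j$, and the edges $p_iq_j$ for $(i,j)\in x$.
- Bob has nodes $p'_i,q'_j$, and a node $w'$ adjacent to all of them. He has the edges $p'_iq'_j$ for $(i,j)\in y$.
- The only edge between the players is $ww'$.

Here $n=5t+2$ and $D\le3$; other values of $n$ are obtained by attaching leaves to $w$.

Call $\{p_i,p'_i\}$ and $\{q_j,q'_j\}$ *demand pairs*. Let $\mathcal F$ consist of the sets that split some demand pair and split no pair $\{z_j,q'_j\}$. This is the Steiner Forest family of the graph in which each $z_j$ is identified with $q'_j$, so it is uncrossable. It does not depend on $x$ and $y$, so Assumption 1 holds. The identifications affect feasibility but provide no communication links.

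An edge set *uses* the cell $(i,j)$ if it contains both $p_iq_j$ and $p'_iq'_j$. A used cell belongs to $x\cap y$.

**Lemma 4.1** *If $x\cap y$ contains $t-s$ cells in distinct rows and columns, then $\mathsf{opt}\le3t+s+1$. Any cover that uses $f$ cells costs at least $(10t-f)/3$.*

**Proof:** Work in the identified graph. For $(i,j)\in x\cap y$, the path $q_j,p_i,q'_j,p'_i$ connects two demand pairs at cost 3. The remaining $2s$ pairs can be connected through $w$ and $w'$ at cost $4s+1$. This gives the first bound.

For the second, call a component of the cover *free* if it contains a demand pair and avoids $w$ and $w'$. The cover costs at least $4t$ minus the number of free components. In a free component, $q_j$ must be adjacent to a $p$-node, and $p'_i$ must be adjacent to a $q'$-node. So a free component contains demand pairs of both kinds, and if it contains only two pairs then it uses a cell. If $f'\le f$ free components have two pairs, the number of free components is at most $f'+(2t-2f')/3\le(2t+f)/3$. □

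Let $P=\lceil2t/\delta^2\rceil$, with $t$ large. Take an instance of Set Disjointness on $t^2-P$ elements with at most one common element. Alice and Bob add $P$ new *planted* elements to both sets. They map all $t^2$ elements to the cells by a shared uniformly random bijection, obtaining $x$ and $y$. Then they simulate the given $(10/9-\delta)$-approximation algorithm.

The planted cells miss a fixed rectangle with at least $\delta t$ rows and at least $\delta t$ columns with probability at most $e^{-\delta^2P}\le e^{-2t}$. There are at most $4^t$ rectangles, so with probability $1-o(1)$ none is missed. In that case a maximal set of planted cells in distinct rows and columns has more than $(1-\delta)t$ members.

By Lemma 4.1, for large $t$, with probability at least $1/2$ the output is a cover of cost at most
$$(10/9-\delta)\big((3+\delta)t+1\big)\le10t/3-\delta t.$$
By the same lemma, such a cover uses at least $3\delta t$ cells.

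Suppose the original sets have a common element. Condition on $x$, $y$, and the random bits of the algorithm. This determines the output, while the cell of the original common element remains uniformly distributed over the $P+1$ cells of $x\cap y$. So this cell is used with probability at least $\frac12\cdot\frac{3\delta t}{P+1}=\Omega(\delta^3)$.

After the simulation, Alice sends Bob the cells $(i,j)$ for which $p_iq_j$ is in the output, provided there are at most $4t$ of them. Bob reports an intersection if one of them lies in $y$ and is not planted. He never reports falsely, and a constant number of independent repetitions gives error at most $1/3$.

If the algorithm takes $R$ rounds, the protocol exchanges $O((R+t)\log n)$ bits. This must be $\Omega(t^2)$, so $R=\Omega(n^2/\log n)$.

This completes the proof of Theorem 1.5.
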